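\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\bits}{\{-1,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\poly}{\mathrm{poly}}

\title{Sharp Thresholds for Learning Juntas\\ from Few Quantum Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At{\i}c{\i} and Servedio showed that $k$-juntas on $n$ variables can be learned to error $\eps$ from $O(\eps^{-1}k\log k)$ uniform quantum examples and $O(2^k\log(1/\eps))$ classical random examples. We determine how far the number of quantum examples can be reduced. Our lower bounds allow arbitrary joint measurements. Let $\delta>0$ be a small constant and let $k$ be large. In the first and third items, $\eps$ is constant or tends to $0$ with $\log(1/\eps)=o(k)$.
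\begin{itemize}
\item For $\eps\le 1/(2e)$ there is a sharp threshold at $k/(e\eps)$ quantum examples. With $1+\delta$ times this many, $O(2^k\log(1/\eps))$ random examples suffice. With $1-\delta$ times this many, $\Omega(\eps^{-1}k\log n)$ are needed once $n\ge 2^{20k}$. We also find the threshold for every larger constant $\eps<1/2$. It is governed by the false positive rate of Bloom filters.
\item For all $2^{-k-1}\le\eps\le1/4$, making the classical sample size independent of $n$ takes $\Theta(\eps^{-1}\log(\eps k2^k))$ quantum examples.
\item For $\eps\le1/10$ and $d=o(k)$, random examples and $(1+\delta)k/(e\eps d)$ quantum examples suffice to learn in time $n^{d-1}\poly(n,2^k)$. If classical access is through statistical queries, the exponent of $n$ in their number jumps from at most $d-1$ to at least $d$ at $k/(e\eps d)$ quantum examples.
\item If random examples and $o(k)$ quantum examples, or even $o(k)$ quantum membership queries, suffice to learn to error $1/10$ in time $F(k)\poly(n)$, then a quantum computer can learn juntas in time of this form from classical random examples alone.
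\end{itemize}
\end{abstract}

\section{Introduction}
\subsection{Motivation}

A learning algorithm may have several sources of data, with very different prices. Under the uniform distribution the cheapest source is the \emph{random example} $(x,f(x))$. A much more expensive one is the \emph{quantum example} of Bshouty and Jackson \cite{BJ}, a superposition of all labeled examples. It is natural to ask how little of the expensive source a learner can manage with.

The basic test case is the class of \emph{$k$-juntas}, the Boolean functions on $n$ variables that depend on at most $k$ of them. With random examples alone, the sample size must grow with $\log n$, and the best known algorithms take time $n^{\Omega(k)}$ \cite{MOS,Val}. At{\i}c{\i} and Servedio \cite{AS} showed that $O(\eps^{-1}k\log k)$ quantum examples remove both obstacles. The learner then needs only $O(2^k\log(1/\eps))$ random examples and $\poly(n,2^k)$ time.

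The same paper studied junta \emph{testing}, and that problem is now well understood \cite{ABRW,BGY}. For learning, the bound of \cite{AS} is still the one recorded in the surveys \cite{AW,Cha}. The accompanying lower bound in \cite{AS} applies only to learners with too few classical queries to read a truth table on $k$ variables. It does not rule out, for instance, an efficient learner with $2^{O(k)}$ random examples and $\log k$ quantum examples. In this paper we determine the number of quantum examples that is needed.

\subsection{Our results}

We call the error parameter $\eps=\eps(k)$ \emph{moderate} if it is a constant in $(0,1/2)$, or if it tends to $0$ with $\log(1/\eps)=o(k)$. Below, $\delta\in(0,1/2]$ is a constant and $k$ is large.

Our first result, in Section~\ref{sec:sample}, is a sharp threshold $q^*$ for moderate $\eps$. With $(1+\delta)q^*$ quantum examples, $O(2^k\log(1/\eps))$ random examples suffice. With $(1-\delta)q^*$ quantum examples and $n\ge2^{20k}$, a learner needs $\Omega(\eps^{-1}k\log n)$ random examples, or $\Omega(k\log n)$ classical membership queries. When $\log n\ge2^k$, that many random examples would suffice, up to a constant factor, with no quantum examples at all. The threshold is
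\[
q^*=\frac{2k}{\Phi^{-1}(2\eps)},
\]
where $1-\Phi$ is the lower convex envelope of $b\mapsto\min_{s\in\mathbb N}(1-e^{-s/b})^s$. The latter function is the classical formula for the false positive rate of a Bloom filter with $b$ bits per key. In particular,
\[
q^*=\frac{k}{e\eps}\ \text{ for }\eps\le\frac1{2e},
\qquad
q^*=\frac{(2\ln2)\,k}{s}\ \text{ for }\eps=\frac12-\frac1{2^{s+1}},\quad s=1,2,\dots
\]
The upper bound is attained by the method of \cite{AS}, which measures each quantum example in the Fourier basis. So no entangled measurement improves even the leading constant.

We then treat the whole range $2^{-k-1}\le\eps\le1/4$ up to constant factors. The number of quantum examples needed for a classical sample size independent of $n$ is $\Theta(\eps^{-1}\log(\eps k2^k))$. For exact learning this is $\Theta(2^k\log k)$.

In Section~\ref{sec:time} we let the classical sample grow with $n$ and ask about running time. One might hope for large savings here: addressing functions, which are hard for Fourier sampling, are easy classically, and parities are easy for Fourier sampling. There is indeed a trade-off. For moderate $\eps\le1/10$ and $d=o(k)$, we learn in time $n^{d-1}\poly(n,2^k)$ with $(1+\delta)k/(e\eps d)$ quantum examples. When classical access is through statistical queries, we prove that the constant $1/(ed)$ is the best possible for every such $d$. For unrestricted learners the lower bound is a reduction, which also covers quantum membership queries. It shows that if $o(k)$ quantum queries give constant error in time $F(k)\poly(n)$, then none are needed.

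Several ingredients come from earlier work. Our hard functions extend the addressing functions of \cite{AS}. The bound $k/(e\lambda)$ on the expected missing mass is standard for samples of single elements \cite{BK}. Correlation inequalities were used to bound the performance of arbitrary pooling designs by M\'ezard and Toninelli \cite{MT}, and the optimization of Bloom filters over distributions of patterns is studied in \cite{DS}. Bao, Gao and Yao \cite{BGY} combine truncation with the Poisson Poincar\'e inequality for set-valued samples, as we do in Lemma~\ref{lem:conc}. The quantity $\log(2+\eps2^k)$ also appears in their work on quantum membership queries. Lemma~\ref{lem:measure} is a variant of the pinching inequality \cite{Hay,BZ}.

\subsection{Organization}

Section~\ref{sec:prelim} defines the models and the function $\Phi$. Section~\ref{sec:sample} concerns the classical sample size, and Section~\ref{sec:time} concerns running time.

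\section{Preliminaries}\label{sec:prelim}
\subsection{The problem and the models}

Throughout, $n\ge k$ and $\log$ has base $2$. An \emph{$\eps$-learner} is a quantum algorithm that is given $n,k,\eps$ and access to a $k$-junta $f\colon\bits^n\to\bits$. It outputs a classical description of a function $h\colon\bits^n\to\bits$. It \emph{succeeds} if $\Pr_x[h(x)\ne f(x)]\le\eps$ for uniform $x$, and it must succeed with probability at least $2/3$ for every $k$-junta. When running time is at issue, $h$ is a Boolean circuit. We consider the following kinds of access.
\begin{description}
\item[Random example:] a pair $(x,f(x))$ with $x$ uniform.
\item[Membership query:] the value of $f$ at a chosen classical input.
\item[Statistical query of tolerance $\theta\in(0,1\rbrack$:] a number within $\theta$ of $\E[\phi(x,f(x))]$, for a chosen classical function $\phi$ with values in $[-1,1]$ \cite{Kea}. The learner must work for all valid answers.
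\item[Quantum example:] a copy of $|f\rangle=2^{-n/2}\sum_x|x,f(x)\rangle$.
\item[Quantum membership query:] an application of $|x,b\rangle\mapsto|x,bf(x)\rangle$. One such query can prepare a quantum example.
\end{description}
The learner may keep its quantum examples in memory and interleave joint measurements with classical oracle calls. Resource bounds are enforced on every run.

Asymptotic notation refers to $k\to\infty$. In results about moderate $\eps$, implied constants may depend on $\delta$, and on $\eps$ when it is constant.

\subsection{Harmonic analysis and Fourier sampling}

We write $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$; see \cite{OD}. For a set $T$ of variables, let
\[
f_T=\sum_{S\subseteq T}\hat f(S)\chi_S=\E[f\mid x_T],
\qquad
M_f(T)=\sum_{S\not\subseteq T}\hat f(S)^2=1-\E[f_T^2].
\]
The influence of variable $i$ is $\Inf_i(f)=\sum_{S\ni i}\hat f(S)^2$. It equals the probability that flipping $x_i$ changes $f$, and $|\hat f(S)|\le\Inf_i(f)$ whenever $i\in S$.

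\begin{fact}\label{fact:sign}
The Boolean function of $x_T$ closest to $f$ is $\sgn f_T$. Its error is $\frac12(1-\E|f_T|)\le\frac12M_f(T)$. Each Fourier coefficient of a $k$-junta is a multiple of $2^{1-k}$, and so is determined by one statistical query of tolerance $2^{-k-1}$.
\end{fact}

In the Hadamard basis a quantum example reads \cite{BJ}
\begin{equation}\label{eq:had}
|f\rangle=\frac1{\sqrt2}\Big(|\emptyset,0\rangle+\sum_S\hat f(S)\,|S,1\rangle\Big).
\end{equation}
A \emph{Fourier sample} is a set $S$ drawn with probability $\hat f(S)^2$. It contains only relevant variables. Measuring \eqref{eq:had} gives a Fourier sample with probability $1/2$ and the empty set otherwise. We call this outcome a \emph{lazy} sample.

\subsection{Additional tools}

\begin{fact}[See \cite{LP}]\label{fact:poisson}
Let $Z$ be a finite vector of independent Poisson variables with means $\lambda_j$, and let $e_j$ be the $j$-th unit vector.
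\begin{enumerate}
\item[(a)] (Harris inequality.) The probability that several increasing events of $Z$ all occur is at least the product of their probabilities.
\item[(b)] (Poincar\'e inequality.) For bounded $Y$ we have $\Var\,Y(Z)\le\sum_j\lambda_j\E[(Y(Z+e_j)-Y(Z))^2]$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:cells}
Suppose that each of $q$ i.i.d.\ trials hits at most one of $v$ cells, and hits any given cell with probability at most $\rho$. The number of cells that are never hit has mean at least $v(1-\rho)^q$ and variance at most $v$.
\end{fact}

The variance bound holds because $(1-p-p')^q\le(1-p)^q(1-p')^q$, so the cells have nonpositive covariances.

\subsection{The threshold function}

\begin{definition}
A \emph{mixture} is a finite list of triples $(w_c,s_c,t_c)$, where $w_c,t_c>0$, each $s_c$ is a positive integer, and $\sum_cw_c\le1$. Its \emph{cost} is $\sum_cw_cs_c/t_c$, and its \emph{value} is $\sum_cw_c\big(1-(1-e^{-t_c})^{s_c}\big)$. For $b\ge0$, let $\Phi(b)$ be the supremum of the values of mixtures of cost at most $b$.
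\end{definition}

\begin{lemma}\label{lem:phi}
The function $\Phi$ is a concave, strictly increasing bijection from $[0,\infty)$ to $[0,1)$. We have $\Phi(b)\le b/e$, with equality for $b\le1$. We also have $\Phi(b)\le1-e^{-b\ln^22}$, with equality when $b\ln2$ is an integer.
\end{lemma}
\begin{proof}
Clearly $\Phi$ is nondecreasing, and it is concave because mixtures can be averaged. The first bound follows from $1-(1-e^{-t})^s\le se^{-t}\le s/(et)$, and is attained by the triple $(b,1,1)$.

For the second, recall from the analysis of Bloom filters \cite{BM} that $\ln u\ln(1-u)\le\ln^22$ for $0<u<1$. Taking $u=e^{-t}$ gives $(1-e^{-t})^s\ge e^{-(s/t)\ln^22}$, and Jensen's inequality gives the bound. It is attained by $(1,b\ln2,\ln2)$.

Thus $\Phi$ is continuous, stays below $1$, and tends to $1$. Being concave, it is strictly increasing.
\end{proof}

We write $b^*=\Phi^{-1}(2\eps)$ and $q^*=2k/b^*$. For $\eps\le1/(2e)$ we have $b^*=2e\eps$.

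\section{Removing the dependence on the dimension}\label{sec:sample}
\subsection{Known results}

By Occam's razor, $O(\eps^{-1}(2^k+k\log n))$ random examples suffice to learn $k$-juntas. The learner of \cite{AS} uses $O(\eps^{-1}k\log k)$ Fourier samples to find every variable of influence at least $\eps/(10k)$, and then fills in a truth table from random examples. The factor $\log k$ is easy to remove, because the analysis of the \emph{tester} in \cite{AS} shows that $O(k/\eps)$ samples make $M_f(T)$ small. To reach the right constant we need the exact worst case of this covering process.

\subsection{An algorithm using $(1+\delta)q^*$ quantum examples}

In the next two lemmas, $\nu$ is any distribution on subsets of a ground set of size at most $k$. The set $T$ is the union of a Poisson($\lambda$) number of independent draws from $\nu$. We put $b=k/\lambda$ and $t_i=\lambda\,\nu(i\in S)$.

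\begin{lemma}\label{lem:cover}
$\E_T[\nu(S\not\subseteq T)]\le\Phi(b)$.
\end{lemma}
\begin{proof}
We first claim that for all positive $u_1,\dots,u_s$,
\begin{equation}\label{eq:unequal}
1-\prod_i(1-e^{-1/u_i})\le\Phi\Big(\sum_iu_i\Big).
\end{equation}
Let $\alpha+\mu x$ be a supporting line of $\Phi$ at $\sum_iu_i$. By Lemma~\ref{lem:phi}, $\mu>0$. It suffices to show that
\[
G(u)=1-\prod_i(1-e^{-1/u_i})-\mu\sum_iu_i
\]
is at most $\alpha$ on $[0,\infty)^s$, where $e^{-1/0}=0$. The function $G$ is continuous and tends to $-\infty$, so it has a maximizer $u$. Discard the zero coordinates of $u$. If none remain, then $G(u)=0=\Phi(0)\le\alpha$.

Otherwise put $v_i=1/u_i$ and $\pi=\prod_i(1-e^{-v_i})$. The partial derivatives vanish, and setting a coordinate to zero cannot increase $G$. These two conditions read
\[
\frac{\pi}{e^{v_i}-1}=\frac{\mu}{v_i^2}
\qquad\text{and}\qquad
\frac{\pi}{e^{v_i}-1}\ge\frac{\mu}{v_i}.
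\]
Hence $v_i\le1$ and $v_i^2/(e^{v_i}-1)=\mu/\pi$ for every $i$. The function $v^2/(e^v-1)$ is strictly increasing on $(0,1]$, since $2(1-e^{-v})>v$ there. So the $v_i$ have a common value $v$. If there are $s'$ of them, the mixture $(1,s',v)$ shows that $G(u)\le\Phi(s'/v)-\mu s'/v\le\alpha$. This proves \eqref{eq:unequal}.

The numbers of times that the different sets are drawn are independent Poisson variables, and the events $i\in T$ are increasing. By Fact~\ref{fact:poisson}(a) and \eqref{eq:unequal}, every $S$ in the support of $\nu$ satisfies
\[
\Pr_T[S\not\subseteq T]\le1-\prod_{i\in S}(1-e^{-t_i})\le\Phi\Big(\sum_{i\in S}1/t_i\Big).
\]
Finally $\E_{S\sim\nu}\sum_{i\in S}1/t_i\le k/\lambda$, and Jensen's inequality completes the proof.
\end{proof}

We need this bound with high probability. The second statement below is for use in Section~\ref{sec:time}.

\begin{lemma}\label{lem:conc}
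Let $1\le d=o(k)$. Uniformly in $\nu$ and $\lambda$, with probability $1-o(1)$,
\[
\nu(S\not\subseteq T)\le\Phi(b)+o(b)
\qquad\text{and}\qquad
\nu(|S\setminus T|\ge d)\le(1+o(1))\frac{b}{ed}.
\]
\end{lemma}
\begin{proof}
Let $L=(k/d)^{1/10}$. Call $i$ \emph{light} if $t_i\le L$ and \emph{heavy} otherwise. Call $S$ \emph{large} if it has more than $L^2d$ light elements. A draw has at most $bL$ light elements on average, so large sets have total probability at most $b/(Ld)$.

Let $S'$ be the set of light elements of $S$ if $S$ is not large, and let $S'=\emptyset$ otherwise. Let $\nu'$ be the law of $S'$. Let $T'\subseteq T$ be the union of the sets $S'$ over the draws that form $T$. Define
\[
X=\sum_{\text{heavy }i\notin T}\nu(i\in S),\qquad
Y_1=\nu'(S'\not\subseteq T'),\qquad
Y_2=\sum_{i\notin T'}\nu'(i\in S').
\]
By a union bound and by Markov's inequality, respectively,
\[
\nu(S\not\subseteq T)\le\frac b{Ld}+X+Y_1,
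\qquad
\nu(|S\setminus T|\ge d)\le\frac b{Ld}+\frac{X+Y_2}d.
\]
We have $\E X\le bLe^{-L}$, so $X\le b/L$ with probability $1-o(1)$. Lemma~\ref{lem:cover}, applied to $\nu'$, gives $\E Y_1\le\Phi(b)$. The inequality $pe^{-\lambda p}\le1/(e\lambda)$ gives $\E Y_2\le b/e$.

An extra draw $S'$ changes either $Y_j$ by at most $|S'|L/\lambda$. By Fact~\ref{fact:poisson}(b),
\[
\Var\,Y_j\le\frac{L^2}\lambda\,\E|S'|^2\le\frac{L^2}\lambda\cdot L^2d\cdot bL=b^2L^{-5}.
\]
By Chebyshev's inequality, both $Y_j$ are within $b/L$ of their means with probability $1-o(1)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\delta\in(0,1/2]$ and let $\eps$ be moderate. For large $k$ and every $n\ge k$, there is an $\eps$-learner that uses $\lceil(1+\delta)q^*\rceil$ quantum examples and $O(2^k\log(1/\eps))$ random examples, and runs in time $\poly(n,2^k)$.
\end{theorem}
\begin{proof}
The algorithm has the same two stages as that of \cite{AS}.
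\begin{quote}
\textbf{Stage 1.} Measure each quantum example in the Hadamard basis. Let $T$ be the union of the sets obtained, padded arbitrarily to exactly $k$ variables.

\textbf{Stage 2.} Draw $m$ random examples. On each of the $2^k$ cells defined by $x_T$, let $h$ be the label of the first example in that cell, or $1$ if there is none.
\end{quote}
Let $\lambda=(1+\delta/2)q^*/2$. With probability $1-o(1)$, Stage 1 yields more Fourier samples than an independent Poisson($\lambda$) variable. Since $M_f$ can only decrease as $T$ grows, Lemma~\ref{lem:conc} applies with $b=b^*/(1+\delta/2)$. So with probability $1-o(1)$,
\[
M_f(T)\le\Phi(b)+o(b)\le2(1-\eta)\eps
\]
for a constant $\eta>0$. The last step uses strict monotonicity of $\Phi$ when $\eps$ is constant, and linearity near $0$ when $\eps\to0$.

Fix such a $T$, and first imagine that $m=\infty$. The error of $h$ is then a sum of $2^k$ independent terms in $[0,2^{-k}]$. Its mean is $\frac12\E[1-f_T^2]\le(1-\eta)\eps$, and its variance is at most $2^{-k}\eps=o(\eps^2)$. So it is at most $(1-\eta/2)\eps$ with probability $1-o(1)$.

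Now take $m=\lceil2^k\ln(20/(\eta\eps))\rceil$. The expected fraction of empty cells is at most $\eta\eps/20$. With probability at least $9/10$, these cells add at most $\eta\eps/2$ to the error.
\end{proof}

\subsection{Lower bounds}
\subsubsection{A first approach}

It is tempting to bound the information in one quantum example. This fails, because one Fourier sample of a parity reveals all $k$ relevant variables. We would like instead to say that the learner knows only the variables that Fourier sampling would have exposed. The difficulty is that measuring which variables are exposed may disturb the examples greatly, so a trace distance argument does not apply.

We measure anyway. The measurement has at most $2^k$ outcomes, and we show that it costs only a factor $O(2^k)$ in the success probability. This is affordable, since guessing an unexposed variable succeeds with probability about $1/n$.

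\subsubsection{Reduction to Fourier sampling}

A \emph{template} is a Boolean function $g(a,y)$ of $a\in\bits^r$ and $y\in\bits^\ell$, where $r+\ell\le k$. Let $N=\lfloor n/k\rfloor$. Among the $n$ variables, designate $r$ \emph{address} variables $a$ and an $\ell\times N$ array $x_{i,j}$. For $\tau\in[N]^\ell$, define the $k$-junta
\[
f_\tau=g(a,x_{1,\tau_1},\dots,x_{\ell,\tau_\ell}).
\]
We always choose $\tau$ uniformly at random. Let $\psi_\tau=|f_\tau\rangle^{\otimes q}$.

A Hadamard basis state of the $q$ examples specifies sets $S_1,\dots,S_q$. Let $\Pi_T$ project onto the basis states for which $T\subseteq[\ell]$ is exactly the set of rows that meet $S_1\cup\dots\cup S_q$. In the \emph{measured experiment}, we apply the measurement $\{\Pi_T\}$ before giving the examples to the learner. Expanding \eqref{eq:had} shows two things.
\begin{enumerate}
\item[(M1)] The outcome $T$ is independent of $\tau$. It is distributed as the set of $y$-variables in $q$ lazy samples of $g$.
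\item[(M2)] The vector $\Pi_T\psi_\tau$ depends on $\tau$ only through $(\tau_i)_{i\in T}$.
\end{enumerate}

\begin{lemma}\label{lem:measure}
Consider an algorithm with $q$ quantum examples and any classical oracle that is determined by $\tau$ and its own randomness. Suppose that it succeeds on $f_\tau$ with probability at least $1/2$. Let $\mathcal G$ be a family of sets with $\Pr[T\in\mathcal G]\ge7/8$. Then in the measured experiment, with probability at least $2^{-k}/8$, the algorithm succeeds and $T\in\mathcal G$.
\end{lemma}
\begin{proof}
For each $\tau$ there is an operator $0\preceq W_\tau\preceq I$ such that the algorithm, with its oracle, succeeds on input state $v$ with probability $\langle v|W_\tau|v\rangle$. On families of vectors $v=(v_\tau)$, define the seminorm $\|v\|_W=(\E_\tau\langle v_\tau|W_\tau|v_\tau\rangle)^{1/2}$. The probability in the lemma is $p=\sum_{T\in\mathcal G}\|\Pi_T\psi\|_W^2$. By the triangle and Cauchy--Schwarz inequalities,
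\[
\sqrt{1/2}\le\|\psi\|_W\le\Big\|\sum_{T\notin\mathcal G}\Pi_T\psi\Big\|_W+\sum_{T\in\mathcal G}\|\Pi_T\psi\|_W\le\sqrt{1/8}+\sqrt{2^kp}.\qedhere
\]
\end{proof}

For $K\subseteq[\ell]$, let $\Delta(K)$ be the distance from $g$ to the nearest Boolean function of $(a,y_K)$. For a positive integer $z$, call $T$ \emph{$z$-deficient} if $\Delta(K)\ge\eps+2^{-k}$ whenever $|K\setminus T|<z$.

\begin{lemma}\label{lem:mq}
Let $n\ge2^{20k}$, and suppose that $T$ is $z$-deficient with probability at least $7/8$. If an algorithm with $q$ quantum examples and $m$ membership queries succeeds on $f_\tau$ with probability at least $1/2$, then $m\ge\frac z2\log n$.
\end{lemma}
\begin{proof}
We first turn the hypothesis $h$ into a short list of guesses for each row. Let $\Lambda_i$ be the set of $j$ such that some $S$ with $|\hat h(S)|\ge4^{-k}$ meets row $i$ exactly in $x_{i,j}$. By Parseval's identity, $|\Lambda_i|\le16^k$. Let $K=\{i:\tau_i\in\Lambda_i\}$.

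Split $\E[f_\tau h]=\sum_S\hat f_\tau(S)\hat h(S)$ according to whether $S$ meets a row outside $K$. The sets that do contribute at most $2^k4^{-k}$. The others contribute at most $1-2\Delta(K)$, by Fact~\ref{fact:sign}. So $h$ has error at least $\Delta(K)-2^{-k-1}$. If the algorithm succeeds and $T$ is $z$-deficient, it follows that $|K\setminus T|\ge z$.

In the measured experiment, condition on $T$ and $(\tau_i)_{i\in T}$. By (M1) and (M2), the input state is now fixed and the other $\tau_i$ are still uniform and independent. Suppose that we answered the queries by fair coins. Then $h$ would be independent of these $\tau_i$, and $|K\setminus T|\ge z$ would have probability at most $2^k(16^k/N)^z$. For each $\tau$, any outcome is at most $2^m$ times as likely under the true answers as under the coins. Lemma~\ref{lem:measure} now gives
\[
2^{-k}/8\le2^{m+k}(16^k/N)^z.
\]
Since $N\ge n2^{-k}$, we obtain $m\ge z(\log n-5k)-2k-3\ge z(\log n-10k)\ge\frac z2\log n$.
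\end{proof}

\subsubsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Fix $\delta\in(0,1/2]$ and let $\eps$ be moderate. Let $k$ be large and $n\ge2^{20k}$. If an $\eps$-learner uses at most $(1-\delta)q^*$ quantum examples, $m_1$ membership queries and $m_2$ random examples, then
\[
m_1+\eps m_2=\Omega(k\log n).
\]
\end{theorem}
\begin{proof}
We may assume that $q=\lfloor(1-\delta)q^*\rfloor$. Put $\lambda=q/2$.

Choose a mixture of cost at most $(1+\delta)b^*$ and value at least $2(1+\eta)\eps$, for a constant $\eta>0$. If $\eps$ is constant, a fixed such mixture exists because $\Phi$ is strictly increasing. If $\eps\to0$, take the single triple $(2e(1+\delta)\eps,1,1)$. In both cases the number of triples and the $s_c,t_c$ are constants, and $w_c=\Theta(\eps)$.

\textbf{The template.} For each $c$, create $s_c$ disjoint groups of $v_c=\lfloor\lambda w_c/t_c\rfloor=\Theta(k)$ new $y$-variables. Their total number is
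\[
\ell\le\lambda(1+\delta)b^*\le(1-\delta^2)k.
\]
Consider the following random subset of $[\ell]$. With probability $w_c$, take one uniform variable from each of the $s_c$ groups of $c$. With the remaining probability, take the empty set. This distribution has $k^{O(1)}$ atoms.

Let $r=\lfloor\delta^2k\rfloor$. Round the probability of each nonempty atom down to a multiple of $2^{-r}$, and give the excess to $\emptyset$. This moves probability $k^{O(1)}2^{-r}=o(\eps)$. The rounded distribution is that of a set $H(a)$ determined by a uniform $a\in\bits^r$. Define
\[
g(a,y)=\prod_{i\in H(a)}y_i.
\]
The $y$-part of a Fourier sample of $g$ is distributed as $H(a)$. Also $\Delta(K)=\frac12\Pr_a[H(a)\not\subseteq K]$.

\textbf{The exposed set is deficient.} A lazy sample contains at most one variable from a given group of $c$. It contains each such variable with probability at most $w_c/(2v_c)=(t_c+o(1))/q$. By Fact~\ref{fact:cells} and Chebyshev's inequality, with probability $1-o(1)$ every group of every $c$ has at least an $e^{-t_c}-o(1)$ fraction of its variables outside $T$.

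Suppose that this happens, and that $|K\setminus T|\le\gamma k$. Then each group of $c$ has at least an $e^{-t_c}-O(\gamma)-o(1)$ fraction outside $K$. Therefore
\[
2\Delta(K)\ge\sum_cw_c\big(1-(1-e^{-t_c})^{s_c}\big)-O(\gamma\eps)-o(\eps).
\]
For a small enough constant $\gamma>0$, this gives $\Delta(K)\ge(1+\eta/2)\eps\ge\eps+2^{-k}$. So $T$ is $\lceil\gamma k\rceil$-deficient with probability $1-o(1)$.

\textbf{Counting classical information.} We can simulate a random example of $f_\tau$ by drawing its input ourselves, and querying the label only when $H(a)\ne\emptyset$. This takes at most $m_2\sum_cw_c=O(\eps m_2)$ queries in expectation. Stopping at six times this bound loses at most $1/6$ in success probability. We obtain an algorithm with $m_1+O(\eps m_2)$ membership queries that succeeds with probability at least $1/2$, and Lemma~\ref{lem:mq} applies.
\end{proof}

\subsection{Very small error}

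Let $Q(k,\eps)$ be the least $q$ for which there is an $m$ such that, for every $n$, some $\eps$-learner uses $q$ quantum examples and $m$ random examples.

\begin{theorem}\label{thm:small}
For large $k$ and all $2^{-k-1}\le\eps\le1/4$,
\[
Q(k,\eps)=\Theta\big(\eps^{-1}\log(\eps k2^k)\big),
\]
with absolute constants. The same holds if the random examples are replaced by membership queries.
\end{theorem}
\begin{proof}
\textbf{Upper bound.} It suffices to find a set $T$ of relevant variables with $M_f(T)\le\eps$, with probability $9/10$. By Fact~\ref{fact:sign}, $2^{O(k)}$ random examples then determine $f_T$, and we output its sign.

With probability $99/100$, the first $O(\eps^{-1}\log k)$ Fourier samples expose every variable of influence at least $\eps$. From then on, let $U$ be the set of relevant variables not yet exposed, and let $u=|U|$. Every $S$ that meets $U$ has $|\hat f(S)|<\eps$. By Hoeffding's inequality, at most $2^ke^{-u/8}$ sets of relevant variables have $|S\cap U|\le u/4$. If $u\ge u_0:=8\ln(4\eps2^k)$, the sets with $1\le|S\cap U|\le u/4$ therefore have total weight at most $\eps^22^ke^{-u/8}\le\eps/4$.

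Suppose that $M_f(T)>\eps$. If $u\ge u_0$, the next sample removes at least a quarter of $U$ with probability at least $3\eps/4$. In any case it removes some variable with probability at least $\eps$. So we reach $M_f(T)\le\eps$ after $O(\eps^{-1}(\log k+u_0))$ samples in expectation. Markov's inequality gives the bound.

\textbf{Lower bound.} Let $2^{-j-1}<\eps\le2^{-j}$, so that $2\le j\le k+1$. We give two templates for which $T$ is $1$-deficient with probability at least $7/8$. In each case Lemma~\ref{lem:mq} shows that the number of membership queries must grow with $n$.

Suppose that $k-j\ge2$. Let $\ell$ be the power of two in $((k-j)/4,(k-j)/2]$, and let $r=j-2+\log\ell$. Let $g$ equal $y_1,\dots,y_\ell$ at $\ell$ distinct addresses, and $1$ elsewhere. These addresses have total probability $w=2^{2-j}$. If $q\le\ell/(16w)$, then $\E|T|\le\ell/32$, so $|T|\le\ell/4$ with probability at least $7/8$. In that case every $K\subseteq T$ has $\Delta(K)\ge3w/8\ge\eps+2^{-k}$. Hence $Q=\Omega((k-j)/\eps)$.

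Suppose that $j\ge k/2$. Let $g$ be the AND of $\ell=j-2$ variables, with $r=0$. If $K\ne[\ell]$, then $\Delta(K)\ge2^{-\ell}\ge\eps+2^{-k}$. Every nonempty set has Fourier weight $4^{1-\ell}$. So a lazy sample is a uniform subset of $[\ell]$ with probability $2^{1-\ell}$, and is empty otherwise. If $q\le2^\ell(\log\ell)/64$, then with probability at least $15/16$ there are at most $\frac12\log\ell$ uniform subsets. These cover $[\ell]$ with probability at most $(1-\ell^{-1/2})^\ell\le1/16$. Hence $Q=\Omega((\log k)/\eps)$.

Together the two bounds give $Q=\Omega((k-j+\log k)/\eps)$ for every $j$.
\end{proof}

At $\eps=2^{-k-1}$, the algorithm finds all relevant variables and outputs $f$ itself. So exact learning takes $\Theta(2^k\log k)$ quantum examples.

\section{Trading quantum examples for running time}\label{sec:time}
\subsection{Known results}

With random examples alone, the fastest known algorithm takes time roughly $n^{0.6k}$ \cite{Val}, and parities force the exponent $k$ on statistical query algorithms \cite{Kea,BFJ}. With the quantum examples of \cite{AS}, the time is $\poly(n,2^k)$. We now interpolate between these extremes.

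In the next two theorems we make the following assumptions:
\begin{equation}\label{eq:regime}
\delta\in(0,1/2]\text{ is fixed},\quad \eps\le1/10\text{ is moderate},\quad 1\le d=o(k)\text{ is an integer},\quad k\text{ is large}.
\end{equation}

\subsection{An algorithm with fewer quantum examples}

\begin{theorem}\label{thm:time}
Assume \eqref{eq:regime}. There is an $\eps$-learner that uses $\lceil(1+\delta)k/(e\eps d)\rceil$ quantum examples and at most $2^{k+1}(n+1)^{d-1}$ statistical queries of tolerance $2^{-k-1}$. With $O(4^k(k+d\log n))$ random examples in place of these queries, it runs in time $n^{d-1}\poly(n,2^k)$.
\end{theorem}
\begin{proof}
Let $T$ be the union of the lazy samples. Apply Lemma~\ref{lem:conc} with $\lambda=(1+\delta/2)k/(2e\eps d)$, comparing with a Poisson variable as before. With probability $1-o(1)$, the sets with $|S\setminus T|\ge d$ have total Fourier weight at most $2\eps$.

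Compute $\hat f(S)$ for each of the at most $2^k(n+1)^{d-1}$ sets with $|S\setminus T|<d$. Let $T'$ be the union of those whose coefficient is nonzero. Then $|T'|\le k$ and $M_f(T')\le2\eps$. Compute the at most $2^k$ coefficients of $f_{T'}$ and output $\sgn f_{T'}$. By Fact~\ref{fact:sign} its error is at most $\eps$. Hoeffding's inequality and a union bound give the number of random examples.
\end{proof}

\subsection{A lower bound for statistical queries}

We use the following \emph{block template}, built from a predicate $P\colon\bits^d\to\bits$. Split $y$ into $J$ blocks $y^{(1)},\dots,y^{(J)}$ of $d$ variables. Choose disjoint sets of addresses $A_1,\dots,A_J$, each of probability $p$. Let $g=P(y^{(j)})$ when $a\in A_j$, and $g=1$ at all other addresses. We say that $T$ \emph{touches} a block if it contains one of the block's variables.

\begin{lemma}\label{lem:block}
Assume \eqref{eq:regime} and let $q=\lfloor(1-\delta)k/(e\eps d)\rfloor$. For every $P$ there is a block template for which $T$ has the following property with probability $1-o(1)$. For every $\tau$ and every $h$ within distance $\eps$ of $f_\tau$, some untouched block $j$ satisfies
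\begin{equation}\label{eq:corr}
\E[f_\tau h\mid a\in A_j]\ge2\delta/5.
\end{equation}
\end{lemma}
\begin{proof}
Take $J=\lfloor(1-\delta^2)k/d\rfloor$ and $r=\lfloor\delta^2k\rfloor$. Let $p$ be $2/q$ rounded down to a multiple of $2^{-r}$. Since $q=2^{o(k)}$, we have $Jp=(1+\delta+o(1))2e\eps<1$, so the sets $A_j$ exist.

A lazy sample touches at most one block, and touches a given block with probability at most $p/2\le1/q$. By Fact~\ref{fact:cells}, with probability $1-o(1)$ at least $(1/e-o(1))J$ blocks are untouched. Their addresses then have total probability at least $(2+\delta)\eps$. On one of these blocks, $h$ must have conditional error at most $1/(2+\delta)$. Its correlation with $f_\tau$ there is at least $\delta/(2+\delta)\ge2\delta/5$.
\end{proof}

For $\phi\colon\bits^n\to[-1,1]$ and a set $S$ of array variables, write $\phi^{(j)}(S)=\E[\phi\chi_S\mid a\in A_j]$. Bessel's inequality gives $\sum_S\phi^{(j)}(S)^2\le1$.

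\begin{theorem}\label{thm:sq}
Assume \eqref{eq:regime}. If an $\eps$-learner uses at most $(1-\delta)k/(e\eps d)$ quantum examples and $m$ statistical queries of tolerance $\theta$, then
\[
m+1\ge\theta^2\,4^{-k}\lfloor n/k\rfloor^d.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:block} with $P$ the parity of $d$ bits. Let $S_j$ be the set of $d$ array variables that $\tau$ selects in block $j$. It is uniform among $N^d$ possibilities.

Write a query as $\phi_0(x)+f(x)\phi_1(x)$, where $|\phi_1|\le1$. Its true value is
\[
\E\phi_0+\E\big[\phi_1\cdot\mathbf 1_{a\notin\bigcup_jA_j}\big]+p\sum_j\phi_1^{(j)}(S_j).
\]
Say that the query \emph{hits} block $j$ if $|\phi_1^{(j)}(S_j)|>\theta$. Our oracle omits the terms of the blocks that are not hit. This changes the value by at most $Jp\theta\le\theta$, so the answers are valid.

In the measured experiment, condition on $T$ and on the entries of $\tau$ in the touched blocks. Compare the actual run with an ideal run, in which the oracle always omits the untouched blocks as well. The two runs can be coupled to agree until an untouched block is hit. By (M1) and (M2), the ideal run is independent of the untouched $S_j$.

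A fixed query hits block $j$ for at most $\theta^{-2}$ values of $S_j$. A fixed hypothesis satisfies \eqref{eq:corr}, which here reads $h^{(j)}(S_j)\ge2\delta/5$, for at most $7/\delta^2$ values of $S_j$. Lemmas~\ref{lem:measure} and~\ref{lem:block} therefore give
\[
\frac{2^{-k}}8\le\frac{J\,(m\theta^{-2}+7\delta^{-2})}{N^d}.
\]
Since $J\le k$ and $k$ is large, the theorem follows.
\end{proof}

Thus, for tolerance $2^{-k-1}$ and $n$ large in terms of $k$, the exponent of $n$ is a staircase in the number of quantum examples. It steps from $d$ down to $d-1$ at $k/(e\eps d)$.

\subsection{Lower bounds for general learners}

An unconditional superpolynomial time bound for general learners is beyond current techniques, so here we give a reduction. The \emph{hidden $P$ problem of width $N$} is the following. We receive classical random examples of $P(\xi_{1,\sigma_1},\dots,\xi_{d,\sigma_d})$, a function of a $d\times N$ array $\xi$, where $P$ is known and $\sigma\in[N]^d$ is not. We must output a relevant variable with probability at least $2/3$.

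\begin{theorem}\label{thm:red}
Let $P\colon\bits^d\to\bits$. Suppose that an $\eps$-learner for $k$-juntas on $n$ variables runs in time $R$, and uses random examples together with one of the following:
\begin{enumerate}
\item[(i)] at most $(1-\delta)k/(e\eps d)$ quantum examples, where \eqref{eq:regime} holds and $|\E P|\le\delta/5$;
\item[(ii)] at most $k/(8d)$ quantum membership queries, where $k\ge8d$, $\eps\le1/10$ and $|\E P|\le1/10$.
\end{enumerate}
Then a quantum algorithm with only classical random examples solves the hidden $P$ problem of width $\lfloor n/k\rfloor$ in time $R\cdot\poly(n,2^k)$.
\end{theorem}
\begin{proof}
We run the learner on $f_\tau$ for a block template. Some blocks are our \emph{own}: we choose their entries of $\tau$ uniformly. The others are \emph{planted}: each receives the unknown $\sigma$ plus a fresh uniform shift in $\mathbb Z_N^d$, which we choose. However the blocks are divided, $\tau$ is uniform.

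We can generate random examples of $f_\tau$. Draw an address. If it selects a planted block, fill that block with an example of the hidden $P$ problem, cyclically shifting each row, and use that example's label. Otherwise compute the label ourselves. All other variables are uniform.

We show in each case that, with probability $2^{-O(k)}$, we obtain a hypothesis satisfying \eqref{eq:corr} on a planted block. In case (ii) we take $\delta=1/2$.

\textbf{Case (i).} Use the template of Lemma~\ref{lem:block}. Since $g$ is known, we can prepare $|g\rangle^{\otimes q}$ and measure the set $T$ of exposed $y$-variables, without measuring anything else. Let the touched blocks be our own, and plant the others.

The $y$-qubits of the untouched blocks are now in the state $|+\rangle$, and we discard them. In each copy, we move the remaining $y$-qubits to the positions given by $\tau$ and fill all vacant positions with $|+\rangle$. The result is $\Pi_T\psi_\tau$, normalized. So we have reproduced the measured experiment exactly, and Lemmas~\ref{lem:measure} and~\ref{lem:block} give probability at least $2^{-k}/8$.

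\textbf{Case (ii).} Let $J$ be the power of two in $(k/(4d),k/(2d)]$, let $r=\log J$, and give each block one address. The number $q$ of quantum queries is less than $J/2$. For $B\subseteq[J]$, let $f^B$ equal $f_\tau$ at the addresses in $B$, and $1$ elsewhere.

Purify the learner and give it all its random examples at the start. Let $\Psi(B)$ be its final state when the examples come from $f_\tau$ but the quantum queries go to $f^B$. The query operator has the form $I+\sum_{j\in B}D_j$. So, as in the polynomial method \cite{BBC}, $\Psi(B)$ is a polynomial of degree at most $q$ in the indicator vector of $B$. M\"obius inversion gives
\[
\Psi([J])=\sum_{|C|\le q}\ \sum_{B\subseteq C}(-1)^{|C\setminus B|}\,\Psi(B),
\]
a sum of at most $3^J$ terms.

Let $W_\tau$ project onto the outputs within distance $\eps$ of $f_\tau$. Use the seminorm of Lemma~\ref{lem:measure}, now averaging over the random examples as well. Since $\|\Psi([J])\|_W^2\ge2/3$, some $B$ with $|B|\le q$ has $\|\Psi(B)\|_W^2\ge\frac23\,9^{-J}$.

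We guess $B$ at random, let its blocks be our own, and plant the others. We can answer quantum queries to $f^B$, because it involves only our own blocks. With probability at least $\frac23\,18^{-J}$, we have $|B|\le q$ and the output is within $\eps$ of $f_\tau$. Then at least half of the blocks are planted. One of them has conditional error at most $2\eps\le1/5$, which implies \eqref{eq:corr}.

\textbf{Extracting a variable.} Suppose that \eqref{eq:corr} holds for a planted block $j$. For $V\subseteq[d]$, let $S_V$ be the corresponding set of variables selected by $\tau$ in that block. Then $\sum_V\hat P(V)h^{(j)}(S_V)\ge2\delta/5$, and the term $V=\emptyset$ is at most $\delta/5$. So some nonempty $V$ with $\hat P(V)\ne0$ has $|h^{(j)}(S_V)|\ge2^{-d}\delta/5$. Moreover,
\[
h^{(j)}(S_V)=\sum_X\E[\chi_X\mid a\in A_j]\;\hat h(X\cup S_V),
\]
where $X$ ranges over sets of address variables. Hence some $X$ has $|\hat h(X\cup S_V)|\ge2^{-r-d}\delta/5\ge2^{-k}\delta/5$.

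We hold a circuit for $h$, so we can draw a Fourier sample of $h$. It equals $X\cup S_V$ with probability at least $4^{-k}\delta^2/25$. Delete the address variables from the sample. If what remains is a nonempty subset of a planted block, undo the shift, and use random examples to test whether this set has a nonzero Fourier coefficient in the unknown $d$-junta. If it does, all its variables are relevant. Repeating the whole procedure $2^{O(k)}$ times, with sufficiently reliable tests, solves the problem.
\end{proof}

For example, the XOR of a parity and a majority on disjoint variables is balanced, and is a standard candidate for a hard junta \cite{BFKL}. Suppose that for some $c>0$ and all large constants $d$, its hidden problem needs quantum time $N^{cd}$. Then with $(1-\delta)k/(e\eps d)$ quantum examples, the exponent of $n$ in the running time is at least $cd-O(1)$. A qualitative conclusion needs no particular predicate.

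\begin{corollary}\label{cor:none}
Let $F$ and $q$ be computable functions with $q(k)=o(k)$. Suppose that $k$-juntas can be learned to error $1/10$ in time $F(k)n^{O(1)}$ from random examples and $q(k)$ quantum membership queries. Then, for some computable $F'$, a quantum algorithm exactly learns $d$-juntas on $N$ variables in time $F'(d)N^{O(1)}$ from classical random examples alone.
\end{corollary}
\begin{proof}
It suffices to find one relevant variable of a nonconstant $d$-junta. We can then condition on the values of the variables found and continue, as in \cite{MOS}.

Using color-coding \cite{AYZ}, place each input variable in its own column and a random row of a $d\times N$ array. Fill the rest of the array with fresh random bits. With probability at least $d^{-d}$, the relevant variables lie in distinct rows. We then have an instance of the hidden $P_0$ problem for some nonconstant $P_0\colon\bits^d\to\bits$.

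Let $P$ be the product of $2^{d+1}$ copies of $P_0$ on disjoint inputs. It has $d'=d2^{d+1}$ variables, and
\[
|\E P|\le(1-2^{1-d})^{2^{d+1}}\le e^{-4}<1/10.
\]
Stacking independent examples and multiplying their labels gives examples for the hidden $P$ problem. A relevant variable for that problem yields one for the original junta.

Choose $k\ge8d'$ with $q(k)\le k/(8d')$, and apply Theorem~\ref{thm:red}(ii) with $n=kN$. We try all candidates for $P_0$ and $O(d^d)$ placements. Wrong choices do no harm, because the final test in the reduction is run on the actual examples, and its error probability can be made as small as we need.
\end{proof}

\section{Conclusion}

For moderate $\eps$, the two-stage method of At{\i}c{\i} and Servedio, run with the right number of samples, uses the fewest quantum examples of any learner whose classical sample size is independent of $n$, up to a factor $1+o(1)$. Extra classical computation lowers this number. But time $F(k)\poly(n)$ cannot be reached with $o(k)$ quantum examples unless it can be reached with none.

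Two questions remain. What is the leading constant when $\eps=2^{-\Theta(k)}$, where the address variables are no longer negligible? And what is the sharp threshold when quantum membership queries take the place of quantum examples?

\end{document}
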